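\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A Short Proof of the Oracle Inequality for\\ Graphical Exponential Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\gES}{\widehat{\Theta}_{\mathrm{gES}}}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Liu's oracle inequality for graphical Exponential Screening (gES), an aggregation estimator of a Gaussian precision matrix. Applying Jensen's inequality to the reciprocal of the likelihood cancels the likelihood in the weights, and reduces the aggregation step to one line. The remaining error is bounded entry by entry with a single exponential moment. The proof uses no entropy, no eigenvalues, and no imported theorem on thresholding or concentration. It keeps the original hypotheses and rate, and gives explicit constants.
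\end{abstract}

\section{Introduction}
\label{intro}

A Gaussian graphical model records which coordinates of a random vector $X\sim\mathcal{N}_p(0,\Sigma)$ are conditionally dependent. Its edges are the nonzero off-diagonal entries of the precision matrix $\Theta=\Sigma^{-1}$ \cite{Lauritzen96}. When the graph is unknown, one can select it by penalized likelihood, as the graphical lasso does \cite{Yuan07,Friedman08}, or one can fit many graphs and average the results.

Averaging with exponential weights was analyzed in regression by Leung and Barron \cite{Leung06} and by Rigollet and Tsybakov \cite{Rigollet11}. Liu \cite{Liu15} carried the method over to precision matrices under the name \emph{graphical Exponential Screening} (gES); see also \cite[Chapter~2]{Liu16}. One subsample is used to fit each candidate graph. The fits are then weighted by a Gaussian likelihood built from the thresholded covariance matrix of a second subsample. The main result, \cite[Theorem~3.1]{Liu15}, bounds the amount by which the Kullback--Leibler risk of this average can exceed that of the best single fit.

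The proof in \cite{Liu15}, which is the only one we know, has three main components. The first compares every weight with the weight of an auxiliary minimizer and appeals to the nonnegativity of relative entropy. Entropy is the customary tool for exponential weights; see \cite[Section~2.2]{Rigollet12} and, recently, \cite[Lemma~3]{Hogsgaard26}. The second is an eigenvalue inequality for the trace of a product. The third, which contains all the probability, is the spectral norm theorem of Bickel and Levina \cite[Theorem~1]{Bickel08}. Their proof passes through the thresholded population matrix, splits the error into several sums, and quotes a large deviation theorem.

In this paper we replace these three components by direct calculations. The starting point is that the weights have the form $v_m=\pi_mL(\hT_m)/Z$, where $\pi$ is a prior and the likelihood $L$ has a convex reciprocal. Therefore
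\[
\frac{1}{L\bigl(\sum_m v_m\hT_m\bigr)}\le\sum_m\frac{v_m}{L(\hT_m)}=\frac1Z .
\]
Passing from likelihood to risk costs a term that is controlled by the absolute row sums of the covariance error. We bound each entry of that error by an inequality valid for every sample, then sum and take expectations.

The ingredients have earlier sources. The equality above is the harmonic mean identity of Newton and Raftery \cite{Newton94}, and the likelihood bound it yields is the familiar one that the entropy argument also gives. Comparing a thresholding error with the smaller of the true entry and the threshold goes back to Donoho and Johnstone \cite{Donoho94}. Cai and Zhou \cite{Cai12} do this for covariance matrices and bound the exceptional entries in expectation, and Wainwright \cite[Section~6.5]{Wainwright19} gives a short argument on the event that all entries are accurately estimated. Our Proposition~\ref{prop2} is a streamlined form of these arguments, using the standard moment generating function bound for subexponential variables \cite[Section~2.7]{Vershynin18}. The short count of prior mass is that of \cite{Rigollet11,Liu15}. Our contribution is the shorter route through these ideas to Liu's theorem.

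Section~\ref{method} recalls the estimator, Section~\ref{theory} states the results, and Section~\ref{conclude} concludes. The Appendix contains the complete proofs.

\section{The Graphical Exponential Screening Estimator}
\label{method}

\subsection{Notation and preliminaries}

Throughout, $p\ge2$, and $A\succ0$ means that $A$ is symmetric and positive definite. A \emph{sparsity pattern} $m\in\{0,1\}^{p(p-1)/2}$ encodes a graph on $p$ vertices with edge set $E_m$ and $|m|_1$ edges. Let $\cM$ be a nonempty set of patterns.

We observe two independent samples from $\mathcal{N}_p(0,\Sigma)$, of sizes $n_1$ and $n_2$. Their empirical covariance matrices, the averages of $xx^T$ over each sample, are $\widehat\Sigma^{(1)}$ and $\widehat\Sigma^{(2)}=(\widehat\sigma_{ij})$. For a threshold $\lambda>0$, define the symmetric matrix $S$ by
\[
S_{ij}=\widehat\sigma_{ij}\,\mathbf{1}(|\widehat\sigma_{ij}|\ge\lambda),\qquad 1\le i,j\le p.
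\]

\subsection{Aggregation method}

The following definitions are those of \cite{Liu15}, with lighter notation.

\begin{definition}
For $m\in\cM$, the individual estimator $\hT_m$ is the maximizer of $\log\det A-\tr(A\widehat\Sigma^{(1)})$ over all $A\succ0$ whose off-diagonal entries vanish outside $E_m$.
\end{definition}

As in \cite{Liu15}, these maximizers are assumed to exist and to be unique.

\begin{definition}
For $A\succ0$ and $m\in\cM$, let
\[
L(A)=\exp\Bigl\{\frac{n_2}{2}\bigl(\log\det A-\tr(AS)\bigr)\Bigr\},
\qquad
\pi_m=\frac1H\left(\frac{|m|_1}{ep(p-1)}\right)^{|m|_1},
\]
where the empty graph has $\pi_m=1/H$, and $H$ is chosen so that $\sum_{m\in\cM}\pi_m=1$. The gES estimator is
\[
\gES=\sum_{m\in\cM}v_m\hT_m,\qquad
v_m=\frac{\pi_mL(\hT_m)}{Z},\qquad
Z=\sum_{m\in\cM}\pi_mL(\hT_m).
\]
\end{definition}

\section{Theoretical Properties}
\label{theory}

Fix $0\le q<1$ and $\delta,M>0$. The true covariance matrix will belong to the class of Bickel and Levina,
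\[
\mathcal{U}(q,\delta,M)=\Bigl\{\Sigma\succ0:\ \sigma_{ii}\le M\ \text{ and }\ \sum_{j=1}^p|\sigma_{ij}|^q\le\delta\ \text{ for all }i\Bigr\},
\]
where $|\sigma|^0$ means $\mathbf{1}(\sigma\ne0)$. For $A\succ0$, the risk and the Kullback--Leibler risk are normalized as
\[
R(A)=\tr(A\Sigma)-\log\det A,\qquad \KL(A)=R(A)-R(\Theta).
\]
Write $\Delta=S-\Sigma$, and set
\[
\tau=\max_{m\in\cM}\tr\hT_m,\qquad \rho=\max_{i}\sum_{j=1}^p|\Delta_{ij}|.
\]

The first proposition is deterministic.

\begin{proposition}
\label{prop1}
For every $m\in\cM$,
\[
\KL(\gES)-\KL(\hT_m)\le\frac{2}{n_2}\log\frac1{\pi_m}+2\tau\rho .
\]
\end{proposition}

The second is the only place where the distribution of the data is used.

\begin{proposition}
\label{prop2}
Let $\Sigma\in\mathcal{U}(q,\delta,M)$, $\log p\le n_2$, and $\lambda=K\sqrt{(\log p)/n_2}$ with $K\ge24M$. Then
\[
\E\rho\le\delta(2\lambda)^{1-q}+4\lambda .
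\]
\end{proposition}

The factor $\tau$ is controlled by Liu's assumption on the dictionary.

\begin{assumption}
\label{asm}
$\tau=O_P(p)$.
\end{assumption}

Let $m^*$ minimize $\KL(\hT_m)$ over $\cM$, and let $s^*=|m^*|_1$. We obtain \cite[Theorem~3.1]{Liu15}, with an explicit meaning for its condition that $K$ be sufficiently large.

\begin{theorem}
\label{main}
Fix $K\ge24M$, let $\lambda=K\sqrt{(\log p)/n_2}$, and suppose that $(\log p)/n_2\to0$. Under Assumption~\ref{asm}, uniformly on $\mathcal{U}(q,\delta,M)$,
\begin{equation}
\label{rate}
\KL(\gES)-\min_{m\in\cM}\KL(\hT_m)\le
O_P\left(\frac{s^*\log p}{n_2}+p\left(\frac{\log p}{n_2}\right)^{(1-q)/2}\right).
\end{equation}
\end{theorem}

As in \cite{Liu15}, the uniformity is relative to the assumption: the constants in \eqref{rate} depend only on $q,\delta,M,K$, the confidence level, and the constants in Assumption~\ref{asm}. Liu writes \eqref{rate} with an equality sign and proves the upper bound, as is usual for an oracle inequality. No two-sided bound is possible, because the average can be better than every individual estimator by a fixed amount (Appendix~\ref{onesided}).

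The proof also gives a finite-sample statement that does not need Assumption~\ref{asm}. Under the conditions of Proposition~\ref{prop2}, for each $0<\eta<1$, with probability at least $1-\eta$,
\begin{equation}
\label{finite}
\KL(\gES)-\min_{m\in\cM}\KL(\hT_m)\le
\frac{(8s^*+2)\log p}{n_2}+\frac{2\tau}{\eta}\bigl(\delta(2\lambda)^{1-q}+4\lambda\bigr).
\end{equation}

Bounding $\rho$ in expectation saves a case distinction. For fixed $K$ and bounded $p$, the probability of the event $\{\max_{i,j}|\widehat\sigma_{ij}-\sigma_{ij}|\le\lambda/2\}$ need not tend to one, so a proof confined to that event needs a separate argument. Proposition~\ref{prop2} covers bounded and growing $p$ together.

\section{Conclusion}
\label{conclude}

The oracle inequality for gES follows from the convexity of the reciprocal likelihood and a scalar bound on the thresholding error. Apart from elementary algebra, the proof uses the concavity of $\log\det$, the inequalities of Jensen and Markov, and one Gaussian integral. Of the individual estimators it uses only positive definiteness, so \eqref{finite} holds for any positive definite estimators indexed by $\cM$.

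\appendix

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop1}.}

\begin{proof}
The function $1/L$ is the exponential of a convex function, so it is convex on $\{A\succ0\}$. By Jensen's inequality,
\begin{equation}
\label{harmonic}
\frac1{L(\gES)}\le\sum_{m'\in\cM}\frac{v_{m'}}{L(\hT_{m'})}=\frac1Z\le\frac1{\pi_mL(\hT_m)}.
\end{equation}
Since $(2/n_2)\log(1/L(A))=R(A)+\tr(A\Delta)$, taking logarithms in \eqref{harmonic} gives
\[
R(\gES)-R(\hT_m)\le\frac2{n_2}\log\frac1{\pi_m}+\tr(\hT_m\Delta)-\tr(\gES\Delta).
\]
Every $A\succ0$ has $|A_{ij}|\le(A_{ii}+A_{jj})/2$, and $\Delta$ is symmetric. Hence
\[
|\tr(A\Delta)|\le\sum_{i,j}A_{ii}|\Delta_{ij}|\le\rho\tr A .
\]
Both $\hT_m$ and the convex combination $\gES$ have trace at most $\tau$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop2}.}

\begin{proof}
Put $y_{ij}=|\widehat\sigma_{ij}-\sigma_{ij}|/\lambda$. We show that, for all $i$ and $j$,
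\begin{equation}
\label{two}
|\Delta_{ij}|\le|\sigma_{ij}|^q(2\lambda)^{1-q}+2\lambda\,p^{6y_{ij}-3}
\qquad\text{and}\qquad
\E\,p^{6y_{ij}}\le2p .
\end{equation}
This suffices. The first inequality gives $\rho\le\delta(2\lambda)^{1-q}+2\lambda\sum_{i,j}p^{6y_{ij}-3}$, and by the second this sum of $p^2$ terms has mean at most $2$.

Thresholding moves a number by at most $\lambda$, so $|\Delta_{ij}|\le\lambda(1+y_{ij})$. If $y_{ij}>1/2$, the first inequality follows from $1+y_{ij}\le2e^{y_{ij}-1/2}\le2p^{6y_{ij}-3}$. If $y_{ij}\le1/2$, then a deleted entry has error $|\sigma_{ij}|$, and a retained entry has error at most $\lambda/2\le|\widehat\sigma_{ij}|-\lambda/2\le|\sigma_{ij}|$. In this case $|\Delta_{ij}|\le\min(|\sigma_{ij}|,2\lambda)\le|\sigma_{ij}|^q(2\lambda)^{1-q}$.

For the second inequality, let $W=X_iX_j/(4M)$ with $X\sim\mathcal{N}_p(0,\Sigma)$, and let $g\sim\mathcal{N}(0,1)$. Since $|X_iX_j|\le(X_i^2+X_j^2)/2$ and both variances are at most $M$,
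\[
\E e^{|W|}\le\tfrac12\,\E\bigl(e^{X_i^2/(4M)}+e^{X_j^2/(4M)}\bigr)\le\E e^{g^2/4}=\sqrt2 .
\]
For $|t|\le1$, comparing power series therefore gives
\[
\E e^{tW}\le1+t\,\E W+t^2\bigl(\E e^{|W|}-1\bigr)\le e^{t\,\E W+t^2}.
\]
Let $W_1,\dots,W_{n_2}$ be the independent copies of $W$ from the second sample, and let $u=24M(\log p)/(n_2\lambda)$. Our conditions imply $u\le\sqrt{(\log p)/n_2}\le1$. Using $e^{|x|}\le e^x+e^{-x}$ and the last display with $t=\pm u$, we get
\[
\E\,p^{6y_{ij}}=\E\exp\Bigl(u\,\Bigl|\sum_{k=1}^{n_2}(W_k-\E W)\Bigr|\Bigr)\le2e^{n_2u^2}\le2p .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}.}

\begin{proof}
At most $(p(p-1)/2)^k/k!$ patterns have $k$ edges, and $(k/e)^k\le k!$. These patterns thus contribute at most $2^{-k}$ to $H$. Hence $H\le2$ and
\[
1/\pi_{m^*}\le2(ep^2)^{s^*}\le p^{4s^*+1}.
\]
Proposition~\ref{prop1} with $m=m^*$, together with Proposition~\ref{prop2} and Markov's inequality for $\rho$, now gives \eqref{finite}.

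Let $r=(\log p)/n_2$. Eventually $r\le1$, and then $r\le r^{1/2}\le r^{(1-q)/2}$. By Assumption~\ref{asm}, there is a constant $C_\eta$ such that eventually $\tau\le C_\eta p$ with probability at least $1-\eta$. So with probability at least $1-2\eta$, the left side of \eqref{finite} is at most
\[
8s^*r+\Bigl\{2+\frac{2C_\eta}{\eta}\bigl(\delta(2K)^{1-q}+4K\bigr)\Bigr\}\,p\,r^{(1-q)/2}.
\]
Since $\eta$ is arbitrary, this is \eqref{rate}.
\end{proof}

\subsection{Why the bound is one-sided.}
\label{onesided}

This example is not part of the proof. Take vertices $0,\dots,4$, with $\sigma_{ii}=1$, $\sigma_{0i}=1/4$ for $i\ge1$, and $\sigma_{ij}=0$ for $1\le i<j\le4$. Then $\Sigma\in\mathcal{U}(0,5,1)$. Let $\cM$ consist of two graphs, one formed by the triangles $012$ and $034$, the other by the triangles $013$ and $024$. Let $n_1=n_2^3\to\infty$.

Both graphs are decomposable. Each individual estimator is therefore the sum of the inverses of its two $3\times3$ sample covariance blocks, padded with zeros, minus $1/\widehat\Sigma^{(1)}_{00}$ in position $(0,0)$ \cite[Section~5.3]{Lauritzen96}. The two estimators are thus within $O_P(n_2^{-3/2})$ of limits $A_1$ and $A_2$, and Assumption~\ref{asm} holds. By symmetry, the limits have equal determinants and equal risks, and they agree wherever $\sigma_{ij}\ne0$. They are distinct, since $(A_1)_{12}=1/14$ and $(A_2)_{12}=0$.

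By Chebyshev's inequality, $S$ vanishes wherever $\Sigma$ does with probability at least $1-6/(K^2\log5)>1/2$. On that event the logarithm of the ratio of the two weights is $O_P(n_2^{-1/2})$, so the left side of \eqref{rate} equals $\KL((A_1+A_2)/2)-\KL(A_1)+o_P(1)$. The limit is negative by strict convexity, while the rate in \eqref{rate} tends to zero.

\begin{thebibliography}{99}

\bibitem{Bickel08}
P.~J. Bickel and E.~Levina. Covariance regularization by thresholding. \emph{Annals of Statistics}, 36(6):2577--2604, 2008.

\bibitem{Cai12}
T.~T. Cai and H.~H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. \emph{Annals of Statistics}, 40(5):2389--2420, 2012.

\bibitem{Donoho94}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81(3):425--455, 1994.

\bibitem{Friedman08}
J.~Friedman, T.~Hastie, and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9(3):432--441, 2008.

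\bibitem{Hogsgaard26}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem{Lauritzen96}
S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{Leung06}
G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52(8):3396--3410, 2006.

\bibitem{Liu15}
Z.~Liu. Graphical exponential screening. arXiv:1503.02698, 2015.

\bibitem{Liu16}
Z.~Liu. \emph{High-Dimensional Graph Estimation and Density Estimation}. PhD thesis, University of Chicago, 2016.

\bibitem{Newton94}
M.~A. Newton and A.~E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. \emph{Journal of the Royal Statistical Society, Series B}, 56(1):3--48, 1994.

\bibitem{Rigollet11}
P.~Rigollet and A.~B. Tsybakov. Exponential screening and optimal rates of sparse estimation. \emph{Annals of Statistics}, 39(2):731--771, 2011.

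\bibitem{Rigollet12}
P.~Rigollet and A.~B. Tsybakov. Sparse estimation by exponential weighting. \emph{Statistical Science}, 27(4):558--575, 2012.

\bibitem{Vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wainwright19}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{Yuan07}
M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94(1):19--35, 2007.

\end{thebibliography}

\end{document}
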